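\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GkS}{\mathrm{GkS}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\xh}{\hat{x}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\halmos}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Number of Measurements for Compressed Sensing\\
With Decomposable Norms: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed sensing with group sparsity, an unknown vector is usually
recovered by minimizing a decomposable norm, that is, a sum of norms of its
groups. Ahsen and Vidyasagar proved error bounds that apply to every such
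norm, but the number of measurements needed at this level of generality has
not been determined. For $k$ active coordinates in large groups of size $l$,
existing results place it between $k$ and $kl$. In the present paper it is
shown that the correct order in $\R^n$ is $\min\{n,k\sqrt l\}$, with no
logarithmic factors, whenever $l\ge(\log n)^{\beta}$ for a fixed $\beta>2$.
This many measurements give stable and robust recovery for every decomposable
norm. For some decomposable norms, no decoder is stable with a smaller order
of measurements. For $\gamma$-decomposable norms and large groups the answer is
$\min\{n,k\sqrt l/\gamma\}$. The optimal matrices are built by hashing,
whereas Gaussian matrices can need order $kl$ rows even after groupwise
preconditioning. As a geometric consequence, any polynomial number of normed
spaces of dimension $l$ embed isometrically into one space of dimension
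$O(l^{3/2})$, and this order is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing is concerned with estimating a nearly sparse vector
$x\in\R^n$ from $m\ll n$ measurements $y=Ax+\eta$, where
$\nm{\eta}_2\le\epsilon$. One of its basic results is that there are matrices
with unit columns and $O(k\log(en/k))$ rows for which the $\ell_1$-norm
minimizer $\xh$ satisfies
\begin{equation}\label{eq:classical}
\nm{\xh-x}_1\le C\sigma_k(x,\nm{\cdot}_1)+C\sqrt k\,\epsilon
\quad\text{for all }x .
\end{equation}
Here $\sigma_k$ is the distance from $x$ to the $k$-sparse vectors. This order
of $m$ is optimal; see \cite{CDD09,FR13}.

When the nonzero components occur in groups, the $\ell_1$-norm is replaced by
a norm adapted to the groups. Suppose there are $g$ groups of size $l$, of
which $s=k/l$ are active. For the group LASSO norm the optimal number of
measurements has order $k+s\log(eg/s)$ \cite{EM09,DU18}, which is $O(k)$ for
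large groups. Many other penalties are in use, among them the sparse group
LASSO, the $\ell_1/\ell_\infty$-norm, and tree-structured norms. Ahsen and
Vidyasagar \cite{AV15} treated all of these together. Building on
\cite{NRWY12}, they identified \emph{decomposability}, or more generally
\emph{$\gamma$-decomposability}, as a property of the penalty that leads to
bounds like \eqref{eq:classical}. It places no restriction on the norms used
within the groups, and these may differ from one group to the next.

This leaves open how many measurements such generality costs. The hypothesis
in \cite{AV15} is a group restricted isometry property (GRIP) whose admissible
constant depends on the norm. That constant can be as small as $k^{-1/2}$, and
the sample estimate of \cite{AV15} is then of order at least $k^2$. The best
bound for all decomposable norms that we can extract from the literature is
$O(k(l+\log g))$. It comes from combining John's theorem with the Gaussian
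theory of the group LASSO; see Section \ref{sec:gauss}. We know of no earlier
lower bound that exceeds $k$ by a power of $l$.

The present paper closes this gap. For groups that are not too small, we prove
the following.
\begin{enumerate}
\item For every $\gamma$-decomposable norm, $O(k\sqrt l/\gamma)$ measurements
suffice for norm minimization to satisfy the analog of \eqref{eq:classical}.
\item For some $\gamma$-decomposable norms, order $\min\{n,k\sqrt l/\gamma\}$
is necessary even for exact noiseless recovery. When $\gamma=1$, the same
lower bound applies to every decoder that is stable in the given norm.
\item Gaussian matrices do not attain this order. For the
$\ell_1/\ell_\infty$-norm they need order $kl$ rows.
\end{enumerate}
The first two statements also determine how large a normed space must be in
order to contain a given finite family of $l$-dimensional spaces.

Several related results should be mentioned. A group robust null space
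property is introduced in \cite{RV16} and applied to $\ell_1$-norm
minimization. Sparse recovery in general norms is studied in \cite{BIPRW15},
for norms that admit sketches and with a guarantee that holds for each fixed
vector with constant probability. The guarantees here hold for all vectors at
once. The main step in our upper bound is an inequality between mixed norms.
Widths of mixed-norm balls are studied in \cite{DU18} and in \cite{MR25}; the
latter decides when such balls are poorly approximated by subspaces of
proportional dimension. Spaces containing prescribed subspaces go back to
Mazur's Problem 41 in the Scottish Book (see \cite{Klee60}), and random
quotients of $\ell_1$-sums are used to produce prescribed subspaces in
\cite{ST05}.

The proofs use some established ideas. The hashing matrices are those of the
count-min sketch \cite{CM05}, and counting collisions by level sets is a
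variant of the expander argument of \cite{BGIKS08}. The use of random
polytopes as extremal norms is due to Gluskin \cite{Gl81}. Bounding the measure
of an intersection of slabs by \v{S}id\'ak's inequality, and then moving a
Gaussian point into it, comes from discrepancy theory \cite{Gl89,Ro17}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $[n]=\{1,\ldots,n\}$, logarithms are natural, and all spaces are
real. The letters $c,C$ denote positive absolute constants that may change
from line to line. Dependence on a parameter is shown by a subscript. We write
$\nm{\cdot}_{\rm op}$ and $\nm{\cdot}_F$ for the spectral and Frobenius norms.

The next two definitions are from \cite{AV15}. Fix $k\le n$ and a partition
$\G=\{G_1,\ldots,G_g\}$ of $[n]$, and put $l=\max_i|G_i|$. It is assumed that
$l\le k$. For $\Lambda\subseteq[n]$, the vector $x_\Lambda$ agrees with $x$ on
$\Lambda$ and vanishes elsewhere. We identify $x_{G_i}$ with an element of
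$\R^{|G_i|}$ when convenient.

\begin{definition}
A set $\Lambda\subseteq[n]$ is \textbf{group $k$-sparse} if it is a union of
groups and $|\Lambda|\le k$. The family of these sets is $\GkS$. A vector is
group $k$-sparse if it vanishes outside some $\Lambda\in\GkS$. The
\textbf{group $k$-sparsity index} of $x$ is
\[
\sigma_{k,\G}(x,\nm{\cdot})=\min_{\Lambda\in\GkS}\nm{x_{\Lambda^c}} .
\]
\end{definition}

\begin{definition}
Let $\gamma\in(0,1]$. A norm is \textbf{$\gamma$-decomposable} if
$\nm{u+v}\ge\nm{u}+\gamma\nm{v}$ for all $u,v$ supported on disjoint unions of
groups. It is \textbf{decomposable} if this holds with $\gamma=1$.
\end{definition}

The decomposable norms are exactly those of the form
$\sum_i\nm{x_{G_i}}_{(i)}$, where each $\nm{\cdot}_{(i)}$ is an arbitrary norm
on $\R^{|G_i|}$. To a $\gamma$-decomposable norm $\nm{\cdot}_P$ we attach the
\emph{associated decomposable norm}
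\begin{equation}\label{eq:assoc}
\nm{x}_A=\sum_{i=1}^g\nm{x_{G_i}}_P .
\end{equation}
Clearly $\nm{x}_P\le\nm{x}_A$. If $\Lambda$ is a union of groups, then adding
the remaining groups one at a time gives
\begin{equation}\label{eq:gdec}
\nm{x}_P\ge\nm{x_\Lambda}_P+\gamma\nm{x_{\Lambda^c}}_A .
\end{equation}

The upper bound uses only one fact about the norms within the groups. It is a
known type of consequence of John's theorem and spectral sparsification;
compare \cite{Sr12}.

\begin{lemma}\label{lem:john}
For every norm $\nm{\cdot}$ on $\R^d$ there is a matrix
$\Phi\in\R^{13d\times d}$ such that
\[
\nm{\Phi x}_\infty\le\nm{x}\le\nm{\Phi x}_2\quad\text{for all }x .
\]
\end{lemma}

\textbf{Proof:}
By John's theorem \cite{Ball97}, after a linear change of variables we have
$\nm{x}\le\nm{x}_2$, and there are Euclidean unit vectors $u_a$ and weights
$c_a>0$ such that $|\langle u_a,x\rangle|\le\nm{x}$ for all $x$ and
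$\sum_ac_au_au_a^\top=I$. By the theorem of Batson, Spielman and Srivastava
\cite{BSS12}, any such decomposition of the identity admits new weights
$c_a'\ge0$, at most $4d$ of them nonzero, with
$I\preceq\sum_ac_a'u_au_a^\top\preceq9I$. Taking traces gives
$\sum_ac_a'\le9d$. Let $\Phi$ contain $\lceil c_a'\rceil$ copies of the row
$u_a^\top$ for each $a$, and add zero rows to reach $13d$ rows. Then
$\nm{\Phi x}_\infty\le\nm{x}\le\nm{x}_2\le\nm{\Phi x}_2$.
\halmos

We also use the following standard facts, in which $\zeta$ is a standard
Gaussian vector. For the first three see \cite{FR13}; the last is from
\cite{Sidak67}.
\begin{itemize}
\item[(F1)] If $f$ is $1$-Lipschitz and $t\ge0$, then each of the events
$f(\zeta)\ge\E f(\zeta)+t$ and $f(\zeta)\le\E f(\zeta)-t$ has probability at
most $e^{-t^2/2}$. In dimension one, $\Pr\{|\zeta|>t\}\le e^{-t^2/2}$.
\item[(F2)] An $l\times r$ standard Gaussian matrix has expected spectral norm
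at most $\sqrt l+\sqrt r$.
\item[(F3)] Any subset of the unit ball of a $d$-dimensional normed space
contains a $\delta$-net of itself with at most $(1+2/\delta)^d$ points.
\item[(F4)] For finitely many vectors $v_a$ and numbers $t_a\ge0$,
\[
\Pr\{|\langle v_a,\zeta\rangle|\le t_a\text{ for all }a\}
\ge\prod_a\Pr\{|\langle v_a,\zeta\rangle|\le t_a\} .
\]
\end{itemize}

\section{Problem Formulation}\label{sec:prob}

Let the penalty norm $\nm{\cdot}_P$ be $\gamma$-decomposable, and let the
approximation norm $\nm{\cdot}_A$ be given by \eqref{eq:assoc}. From
$y=Ax+\eta$ with $\nm{\eta}_2\le\epsilon$ one computes
\begin{equation}\label{eq:opt}
\xh\in\argmin_{z\in\R^n}\nm{z}_P\quad\text{s.t.}\quad\nm{y-Az}_2\le\epsilon .
\end{equation}
We seek a matrix $A\in\R^{m\times n}$, with $m$ as small as possible, such
that
\begin{equation}\label{eq:goal}
\nm{\xh-x}_A\le D\,\sigma_{k,\G}(x,\nm{\cdot}_A)+D'\epsilon
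\end{equation}
for all $x$, all admissible $\eta$, and all minimizers $\xh$. The matrix may
depend on the norm. The constant $D'$ is meaningful only after the scale of
$A$ is fixed, so we require
\begin{equation}\label{eq:normal}
\nm{Az}_2\le\nm{z}_A\quad\text{for all }z .
\end{equation}
For the $\ell_1$-norm, this says that the columns have length at most one.

The approximation norm in \cite{AV15} may be any decomposable norm
$\nm{\cdot}'$. If $a\nm{z}'\le\nm{z}_P\le b\nm{z}'$ on each group, then
\eqref{eq:goal} implies the same bound for $\nm{\cdot}'$ with constants $Db/a$
and $D'/a$. So nothing is lost by the choice \eqref{eq:assoc}.

If \eqref{eq:goal} holds and $\epsilon=0$, then every group $k$-sparse $x$ is
the unique solution of \eqref{eq:opt}. We call this property \emph{exact
recovery}.

\begin{definition}
Suppose all groups have size $l$, and that $l$ divides $k$. Then
$m^*(n,k,l,\gamma)$ is the least $m$ such that every $\gamma$-decomposable
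norm achieves exact recovery with some matrix having at most $m$ rows.
\end{definition}

\section{Main Results}\label{sec:main}

We first state the upper bound, the lower bound and two corollaries, and then
discuss them.

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1]$. Let $\G$ be any partition of $[n]$ with largest group
size $l\le k$, and let $\nm{\cdot}_P$ be any $\gamma$-decomposable norm. Then
there is a matrix $A\in\R^{m\times n}$ satisfying \eqref{eq:normal}, with
\begin{equation}\label{eq:mupper}
m\le\min\left\{n,\ \frac{C_\alpha k}{\gamma}
\left[\sqrt l+\left(\frac{\log(en/k)}{\gamma}\right)^{1+\alpha}\right]\right\},
\end{equation}
such that for all $x$ and all $\nm{\eta}_2\le\epsilon$, every solution of
\eqref{eq:opt} satisfies
\begin{equation}\label{eq:error}
\nm{\xh-x}_A\le\frac4\gamma\,\sigma_{k,\G}(x,\nm{\cdot}_A)
+\frac{C_\alpha}{\gamma}\sqrt k\,\epsilon .
\end{equation}
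\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose all groups have size $l$, that $k=sl\le n$ for an integer $s$, and
that $\sqrt l\ge\log k$. Then there is a decomposable norm $\nm{\cdot}_A$ for
which the following statements hold for every $A\in\R^{m\times n}$.
\begin{enumerate}
\item If $\rho>0$ and $\nm{h_\Lambda}_A\le\rho\nm{h_{\Lambda^c}}_A$ for all
$h\in\ker A$ and $\Lambda\in\GkS$, then
\begin{equation}\label{eq:mlower}
m\ge c\min\left\{n,\ kl,\ \frac{k\sqrt l}{\max\{\rho,\rho^2\}}\right\}.
\end{equation}
\item If $D\ge1$ and some map $\Delta:\R^m\to\R^n$ satisfies
$\nm{\Delta(Ax)-x}_A\le D\,\sigma_{k,\G}(x,\nm{\cdot}_A)$ for all $x$, then
$m\ge c\min\{n,k\sqrt l/D^2\}$.
\item Let $l^{-1/2}\le\gamma\le1$. The norm
\begin{equation}\label{eq:sorted}
\nm{x}_P=\gamma\nm{x}_A+(1-\gamma)\max_{\Lambda\in\GkS}\nm{x_\Lambda}_A
\end{equation}
is $\gamma$-decomposable. If it achieves exact recovery with $A$, then
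$m\ge c\min\{n,k\sqrt l/\gamma\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:law}
\textbf{(Square-Root Law)}
If $\alpha\in(0,1]$ and $\sqrt l\ge(\gamma^{-1}\log(en))^{1+\alpha}$, then
\[
c\min\left\{n,\frac{k\sqrt l}{\gamma}\right\}\le m^*(n,k,l,\gamma)
\le C_\alpha\min\left\{n,\frac{k\sqrt l}{\gamma}\right\}.
\]
\end{corollary}

\begin{corollary}\label{cor:space}
\textbf{(Common Superspaces)}
Let $\alpha\in(0,1]$ and $1\le s\le g$. For any normed spaces
$X_1,\ldots,X_g$ of dimension $l$, there are a normed space $Y$ with
\[
\dim Y\le C_\alpha\,sl\left[\sqrt l+\log^{1+\alpha}(eg/s)\right]
\]
and linear maps $U_i:X_i\to Y$ such that
\[
\Big\Vert\sum_{i\in S}U_ix_i\Big\Vert_Y=\sum_{i\in S}\nm{x_i}_{X_i}
\quad\text{whenever }|S|\le s\text{ and }x_i\in X_i .
\]
Conversely, for all $g$ and $l$ there are $l$-dimensional spaces
$X_1,\ldots,X_g$ such that any normed space into which each of them embeds
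linearly with distortion at most $D$ has dimension at least
$c\,l\min\{g,\sqrt l/D^2\}$.
\end{corollary}

A few comments on these statements follow.
\begin{enumerate}
\item Theorem \ref{thm:upper} covers every penalty considered in \cite{AV15},
and it allows unequal groups. Neither $m$ nor the constants in
\eqref{eq:error} depend on the norms within the groups. For $\gamma=1$ the
bound has the same form as \eqref{eq:classical}.
\item For $l=\gamma=1$, the bound \eqref{eq:mupper} becomes
$O(k\log^{1+\alpha}(en/k))$. By the classical lower bound, the exponent of the
logarithm cannot be taken below one in general.
\item Corollary \ref{cor:law} describes the worst norm in the class.
Particular norms, such as the group LASSO norm, need fewer measurements.
Exactly sparse vectors can always be recovered by switching to that norm.
Item 2 of Theorem \ref{thm:lower} shows that switching the decoder does not
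help once stability in the original norm is required.
\item With $s=1$, Corollary \ref{cor:space} says that the dimension needed to
hold isometric copies of $g$ arbitrary $l$-dimensional spaces has order
$l\min\{g,\sqrt l\}$, as long as $g\le\exp(l^{0.49})$. Thus the direct sum is
optimal in order up to $g=\sqrt l$. After that, the order of the dimension
stays at $l^{3/2}$ throughout this range. Allowing a fixed distortion does not
change the order.
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

The proof of Theorem \ref{thm:upper} uses four lemmas. The first is the usual
null space argument, adapted to $\gamma$-decomposable norms as in \cite{AV15}.

\begin{lemma}\label{lem:nsp}
Suppose that for all $h\in\R^n$ and $\Lambda\in\GkS$,
\begin{equation}\label{eq:rnsp}
\nm{h_\Lambda}_A\le\frac\gamma4\nm{h}_A+\tau\nm{Ah}_2 .
\end{equation}
Then \eqref{eq:goal} holds with $D=4/\gamma$ and $D'=8\tau/\gamma$.
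\end{lemma}

\textbf{Proof:}
Put $h=\xh-x$, so that $\nm{Ah}_2\le2\epsilon$. Let $\Lambda$ attain
$\sigma=\sigma_{k,\G}(x,\nm{\cdot}_A)$. By optimality and \eqref{eq:gdec},
\[
\nm{x_\Lambda}_P+\sigma\ge\nm{x}_P\ge\nm{x+h}_P
\ge\nm{x_\Lambda}_P-\nm{h_\Lambda}_A+\gamma\nm{h_{\Lambda^c}}_A-\gamma\sigma .
\]
Hence
\[
\gamma\nm{h}_A\le(1+\gamma)(\nm{h_\Lambda}_A+\sigma)
\le\frac\gamma2\nm{h}_A+4\tau\epsilon+2\sigma ,
\]
and the claim follows.
\halmos

By Lemma \ref{lem:john}, to obtain \eqref{eq:rnsp} it is enough to bound the
$\ell_2$-norms of a few groups by the $\ell_\infty$-norms of all groups. In the
next three lemmas, $s\le g$, $d$ and $p\ge4$ are positive integers, and
\[
\kappa=sd,\qquad L=\log(eg/s)\ge1 .
\]
We consider arrays $z\in\R^{g\times d}$ with rows $z_1,\ldots,z_g$, and write
$b_i=\nm{z_i}_\infty$. The idea is to hash each column independently. All
columns are dominated by the same vector $b$, so an array cannot adapt to the
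hash functions of many columns at once.

A \emph{$(w,q)$-design} is a family of maps $H_{a,r}:[g]\to[q]$, for $a\in[d]$
and $r\in[w]$. Its \emph{buckets} are the sets
$\{(i,a):H_{a,r}(i)=y\}$, indexed by $(a,r,y)\in[d]\times[w]\times[q]$. Its
matrix $M$ has $dwq$ rows, one for each bucket $B$, and is given by
\[
(Mz)_B=\sum_{(i,a)\in B}z_{ia} .
\]
Each position $(i,a)$ lies in exactly $w$ buckets, and two positions in the
same row never share a bucket. For $J\subseteq[g]$ and $E\subseteq J\times[d]$,
define the number of collisions by
\[
\chi(E,J)=\sum_{B:\,B\cap E\ne\emptyset}\big(|B\cap(J\times[d])|-1\big).
\]

\begin{lemma}\label{lem:design}
For all $w$ and $q$ there is a $(w,q)$-design such that
\begin{equation}\label{eq:coll}
\chi(E,J)\le4p|E|+\left(\frac{2pw}{q}\,\kappa^{1/p}|E|^{1-1/p}+4pL\right)|J|
\end{equation}
for every $J\subseteq[g]$ and every $E\subseteq J\times[d]$ that meets at most
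$s$ rows.
\end{lemma}

\textbf{Proof:}
Choose all values $H_{a,r}(i)$ independently and uniformly. The case
$E=\emptyset$ is trivial. Fix $E$ and $J$ with $v=|E|\ge1$ and $u=|J|$, and
note that $v\le\min\{\kappa,ud\}$. Let $E_a=\{i:(i,a)\in E\}$.

For each $(a,r)$, reveal the values $H_{a,r}(i)$, $i\in J$, one at a time,
beginning with the indices in $E_a$. Call a step a \emph{hit} if its value has
already been taken by an index in $E_a$. In a bucket that meets $E$, every
member of $J\times[d]$ except the first is a hit, and there are no other hits.
So the number of hits is $\chi(E,J)$. Given the past, a step in column $a$ is
a hit with probability at most $|E_a|/q$. Therefore, for $\lambda>0$,
\[
\E e^{\lambda\chi(E,J)}\le\exp(e^\lambda wuv/q).
\]
Take
\[
\lambda=\frac1p\log\frac{e\kappa}{v}\ge\frac1p,\qquad
t=u\log\frac{eg}{u}+v\log\frac{e\kappa}{v}+3u+3v .
\]
By Markov's inequality,
\begin{equation}\label{eq:markov}
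\chi(E,J)\le\frac{e^\lambda wuv}{\lambda q}+\frac t\lambda
\end{equation}
except with probability $e^{-t}$.

A pair $(E,J)$ is specified by choosing $J$, then the rows met by $E$, and
then $E$. So there are at most $(eg/u)^u2^u(e\kappa/v)^v$ pairs of given sizes.
The probability that \eqref{eq:markov} fails for some pair is thus at most
$\sum_{u,v\ge1}2^ue^{-3u-3v}<0.01$.

It remains to simplify \eqref{eq:markov}. Its first term is at most
$2pw\kappa^{1/p}v^{1-1/p}u/q$. Next we check that
$\log(eg/u)\le p\lambda L$. For $u\ge s$ this holds because $p\lambda\ge1$.
For $u<s$, the bound $v\le ud$ gives $p\lambda\ge\log(es/u)$, while
\[
\log(eg/u)=L+\log(s/u)\le L\log(es/u).
\]
Hence $t/\lambda\le pLu+pv+3pu+3pv\le4pv+4pLu$, which proves \eqref{eq:coll}.
\halmos

\begin{lemma}\label{lem:level}
Let $M$ be the matrix of a design as in Lemma \ref{lem:design}, with
$w\ge16p$. Then for every array $z$ and every set $E$ of positions that meets
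at most $s$ rows,
\begin{equation}\label{eq:level}
\nm{z_E}_1\le\left(\frac{8p}{q}\,\kappa^{1/p}|E|^{1-1/p}+\frac{16pL}{w}\right)
\nm{b}_1+\frac2w\sum_{B:\,B\cap E\ne\emptyset}|(Mz)_B| .
\end{equation}
\end{lemma}

\textbf{Proof:}
For each bucket $B$ that meets $E$, choose a position $\pi_B\in B\cap E$ at
which $|z|$ is largest, and call this largest value $\mu_B$. Put
\[
\Gamma_B=\sum_{(j,a)\in B\setminus\{\pi_B\}}\min\{b_j,\mu_B\}.
\]
Then $\mu_B\le|(Mz)_B|+\Gamma_B$. This is immediate if some $b_j$ in the sum
is at least $\mu_B$, and otherwise it follows from the triangle inequality.
Every other position $(j,a)$ of $B\cap E$ has $|z_{ja}|\le\min\{b_j,\mu_B\}$.
Hence $\nm{z_{B\cap E}}_1\le|(Mz)_B|+2\Gamma_B$. Summing over the buckets that
meet $E$ gives
\begin{equation}\label{eq:sumB}
w\nm{z_E}_1\le\sum_B|(Mz)_B|+2\sum_B\Gamma_B .
\end{equation}

For $t>0$, let $E^t=\{(i,a)\in E:|z_{ia}|>t\}$ and $J^t=\{j:b_j>t\}$. Then
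$E^t\subseteq J^t\times[d]$. A bucket $B$ meets $E^t$ exactly when $\mu_B>t$,
and in that case $\pi_B\in J^t\times[d]$. Therefore
\[
\sum_B\Gamma_B=\int_0^\infty\chi(E^t,J^t)\,dt
\le4p\nm{z_E}_1+\left(\frac{2pw}{q}\,\kappa^{1/p}|E|^{1-1/p}+4pL\right)\nm{b}_1 ,
\]
where we used \eqref{eq:coll} and $|E^t|\le|E|$. Substituting into
\eqref{eq:sumB} and using $8p\le w/2$ gives \eqref{eq:level}.
\halmos

In \eqref{eq:level}, large sets call for large $q$ and small sets call for
large $w$. The next lemma combines $p+1$ designs, so that no single design has
to meet both requirements.

\begin{lemma}\label{lem:mixed}
Let $\rho\in(0,1]$ and $R=L/\rho$. There is a matrix $M$ with at most
\begin{equation}\label{eq:rows}
C_p\,\frac{sd}{\rho}\left(\sqrt d+d^{1/p}R^{1+1/p}\right)
\end{equation}
rows that has the following two properties. First, $\nm{Mz}_2=\nm{z_i}_2$ if
$z$ vanishes outside row $i$. Second, for all $z$ and all $|S|\le s$,
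\begin{equation}\label{eq:mixed}
\sum_{i\in S}\nm{z_i}_2\le\rho\sum_{i=1}^g\nm{z_i}_\infty
+2(p+1)\sqrt{|S|}\,\nm{Mz}_2 .
\end{equation}
\end{lemma}

\textbf{Proof:}
Set $\theta_j=R^{-j/p}$ for $0\le j\le p$, and $\theta_{p+1}=0$. Define
\[
F(\theta)=\kappa^{1/p}\min\{\kappa,s/\theta^2\}^{1-1/p}.
\]
Since $p\ge4$, we have $\int_\theta^\infty F\le2sd^{1/p}\theta^{-1+2/p}$. Also
$F\le\kappa$, so splitting the integral at $d^{-1/2}$ gives
$\int_0^\infty F\le3s\sqrt d$. Consequently
$\int_{\theta_j}^{\theta_{j-1}}F\le I_j$, where
\[
I_j=2sd^{1/p}/\theta_j\quad(1\le j\le p),\qquad I_{p+1}=3s\sqrt d .
\]
For $1\le j\le p+1$, let $M_j$ be the matrix of a design from Lemma
\ref{lem:design} with
\[
w_j=\lceil32p(p+1)R\theta_{j-1}\rceil,\qquad
q_j=\lceil16p(p+1)I_j/\rho\rceil .
\]
Since $R\theta_{j-1}\ge1$, we have $w_j\ge16p$. Let $M$ be obtained by stacking
the matrices $M_j/\sqrt{(p+1)w_j}$. It has $\sum_jdw_jq_j$ rows. This is
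bounded by \eqref{eq:rows}, because $\theta_{j-1}/\theta_j=R^{1/p}$ for
$j\le p$ and $R\theta_p=1$. If $z$ vanishes outside row $i$, then
$\nm{M_jz}_2^2=w_j\nm{z_i}_2^2$, which gives the first property.

For the second, put $\phi_{ia}=|z_{ia}|/\nm{z_i}_2$ if $i\in S$ and $z_i\ne0$,
and $\phi_{ia}=0$ otherwise. Let $E(\theta)=\{(i,a):\phi_{ia}>\theta\}$. Then
\[
\sum_{i\in S}\nm{z_i}_2=\int_0^1\nm{z_{E(\theta)}}_1\,d\theta,
\qquad|E(\theta)|\le\min\{\kappa,s/\theta^2\}.
\]
On the interval $(\theta_j,\theta_{j-1})$, bound the integrand by applying
\eqref{eq:level} to $M_j$. After integration, the coefficient of $\nm{b}_1$ is
at most
\[
\frac{8pI_j}{q_j}+\frac{16pL\theta_{j-1}}{w_j}\le\frac{\rho}{p+1}.
\]
Let $\phi_B$ be the maximum of $\phi$ on $B$, taken to be zero for an empty
bucket. The bucket $B$ meets $E(\theta)$ only when $\theta<\phi_B$, and
$\sum_B\phi_B^2\le w_j\sum_{i,a}\phi_{ia}^2\le w_j|S|$. So the last term of
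\eqref{eq:level} contributes at most
\[
\frac{2}{w_j}\sum_B\phi_B|(M_jz)_B|\le2\sqrt{|S|}\,\frac{\nm{M_jz}_2}{\sqrt{w_j}} .
\]
Finally, $\sum_j\nm{M_jz}_2/\sqrt{w_j}\le(p+1)\nm{Mz}_2$ by Schwarz's
inequality. Summing over $j$ proves \eqref{eq:mixed}.
\halmos

\textbf{Proof of Theorem \ref{thm:upper}:}
Take $\rho=\gamma/4$ and $p=2+\lceil3/\alpha\rceil$. Sort the groups into
classes $\mathcal C_t=\{i:2^t\le|G_i|<2^{t+1}\}$, and discard empty classes.
Put
\[
g_t=|\mathcal C_t|,\qquad s_t=\min\{g_t,\lfloor k/2^t\rfloor\},\qquad
d_t=26\cdot2^t .
\]
Then $s_t\ge1$, $s_td_t\le26k$, and $g_t/s_t\le2n/k$. Let $M^{(t)}$ be the
matrix of Lemma \ref{lem:mixed} for these parameters. For $i\in\mathcal C_t$,
apply Lemma \ref{lem:john} to the restriction of $\nm{\cdot}_P$ to $G_i$, and
add zero rows to obtain a matrix $\Phi_i$ with $d_t$ rows. Define
\[
A_tx=d_t^{-1/2}M^{(t)}\big[(\Phi_ix_{G_i})_{i\in\mathcal C_t}\big],
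\]
and let $A$ be obtained by stacking the $A_t$.

If $x$ is supported on a single group $G_i$ with $i\in\mathcal C_t$, then
\[
\nm{Ax}_2=d_t^{-1/2}\nm{\Phi_ix_{G_i}}_2\le\nm{\Phi_ix_{G_i}}_\infty\le\nm{x}_A .
\]
So \eqref{eq:normal} follows from the triangle inequality.

Now let $\Lambda=\bigcup_{i\in S}G_i\in\GkS$, and put
$S_t=S\cap\mathcal C_t$. Then $|S_t|\le s_t$ and $\sum_td_t|S_t|\le26k$.
Lemmas \ref{lem:john} and \ref{lem:mixed} give
\begin{align*}
\nm{h_\Lambda}_A\le\sum_{i\in S}\nm{\Phi_ih_{G_i}}_2
&\le\rho\sum_{i=1}^g\nm{\Phi_ih_{G_i}}_\infty
+2(p+1)\sum_t\sqrt{d_t|S_t|}\,\nm{A_th}_2\\
&\le\rho\nm{h}_A+2(p+1)\sqrt{26k}\,\nm{Ah}_2 .
\end{align*}
Thus Lemma \ref{lem:nsp} yields \eqref{eq:error}.

To count rows, put $R_0=\gamma^{-1}\log(en/k)$. Summing \eqref{eq:rows} over
the classes leads to two geometric series, so that
\[
m\le\frac{C_pk}{\gamma}\left(\sqrt l+l^{1/p}R_0^{1+1/p}\right).
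\]
By Young's inequality with exponents $p/2$ and $p/(p-2)$,
\[
l^{1/p}R_0^{1+1/p}\le\sqrt l+R_0^{1+3/(p-2)}\le\sqrt l+R_0^{1+\alpha}.
\]
This gives the second bound in \eqref{eq:mupper}.

If that bound exceeds $n$, we use a different matrix. By John's theorem there
are square matrices $\Psi_i$ with
$\nm{\Psi_iv}_2\le\nm{v}_P\le\sqrt{|G_i|}\,\nm{\Psi_iv}_2$ for $v$ supported
on $G_i$. The block diagonal matrix with blocks $\Psi_i$ has $n$ rows. It
satisfies \eqref{eq:normal}, and also \eqref{eq:rnsp} with $\tau=\sqrt k$.
\halmos

We turn to the lower bound. In the next three lemmas, all groups have size
$l\ge256$, and $k=sl$ satisfies $\log k\le\sqrt l$. Put
\[
T_0=\min\{l,\lfloor g/s\rfloor\},\qquad N=k^4,\qquad K=2^{18}.
\]
Note that $sT_0\le k$ and $\log N\le4\sqrt l$. Split $[sT_0]$ into consecutive
\emph{batches} $S_1,\ldots,S_{T_0}$ of $s$ indices each. The groups of one
batch form a group $k$-sparse set.

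Let $\xi_{j\nu}\in\R^l$, for $j\in[sT_0]$ and $\nu\in[N]$, be independent
standard Gaussian vectors, and define
\begin{equation}\label{eq:randnorm}
\nm{v}_{(j)}=\frac1{\sqrt l}\max_{\nu\in[N]}|\langle\xi_{j\nu},v\rangle| .
\end{equation}
Almost surely these are norms. On the remaining groups use the Euclidean norm,
and let $\nm{x}_A=\sum_j\nm{x_{G_j}}_{(j)}$. We shall show that every subspace
of small codimension contains a vector that is aligned with the functionals
$\xi_{j\nu}$ on one batch and is small on all the others.

\begin{lemma}\label{lem:regular}
With probability at least $3/4$, every $j\in[sT_0]$ is \textbf{regular} in the
following sense. Let $\tau\in[l]$, and let $W$ be any matrix with $l$ columns
such that $\nm{W}_{\rm op}\le1$ and $\nm{W}_F^2\le\tau$. Then for every
$r\in[N]$, the $r$-th largest of the numbers $\nm{W\xi_{j\nu}}_2^2/l$,
$\nu\in[N]$, is at most
\begin{equation}\label{eq:order}
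18\left(\frac\tau r+\frac{\tau+\log N}{l}\right).
\end{equation}
\end{lemma}

\textbf{Proof:}
Fix $j$, $\tau$, and a set of $r$ indices $\nu$. Let $\Xi$ be the $l\times r$
matrix of the corresponding vectors. Put $f(\Xi)=\sup_W\nm{W\Xi}_F$, where $W$
ranges over all admissible matrices. This function is $1$-Lipschitz in the
Frobenius norm, and $f(\Xi)\le\sqrt\tau\,\nm{\Xi}_{\rm op}$. By (F1) and (F2),
\[
f(\Xi)\le\sqrt{\tau l}+\sqrt{\tau r}+\sqrt{6r\log N}
\]
except with probability $N^{-3r}$. There are at most $k^2$ pairs $(j,\tau)$
and at most $N^r$ sets of size $r$. So the total probability of failure is at
most $k^2\sum_{r\ge1}N^{-2r}<1/4$. Squaring the displayed bound and dividing
by $rl$ shows that the average of any $r$ of the numbers is at most
\eqref{eq:order}.
\halmos

Taking $W$ to be a unit row vector and $\tau=r=1$ shows that
\begin{equation}\label{eq:lip}
\nm{v}_{(j)}\le6\nm{v}_2\quad\text{for every regular }j .
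\end{equation}

Next, let $V\in\R^{kT_0\times k}$ satisfy $\nm{V}_{\rm op}\le1$. Write
$V_j\in\R^{l\times k}$ for the rows belonging to group $j$, and
$V^{(t)}\in\R^{k\times k}$ for the rows belonging to batch $t$. Define
\[
\tau_j=\max\{1,\lceil\nm{V_j}_F^2\rceil\},\qquad
\beta_j=\frac{\tau_j+\log N}{l},\qquad
\lambda_j=6\sqrt{K(1+\beta_j\log N)} .
\]
These numbers depend on $V$ but not on the Gaussian vectors. We have
$\tau_j\le l$ and
\begin{equation}\label{eq:tausum}
\sum_j\tau_j\le\nm{V}_F^2+sT_0\le2k .
\end{equation}
For each batch $t$, define the polyhedron
\[
Q_t(V)=\{z\in\R^k:\nm{V_jz}_{(j)}\le\lambda_j
\text{ for all }j\in[sT_0]\setminus S_t\}.
\]

\begin{lemma}\label{lem:poly}
Fix $t$ and a matrix $V$ as above with $\tr V^{(t)}\ge k/2$. Fix the vectors
$\xi_{j\nu}$ for $j\in[sT_0]\setminus S_t$, and suppose all these $j$ are
regular. Let $\zeta$ be a standard Gaussian vector in $\R^k$. Then with
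probability at least $1/2$ there is a $z\in Q_t(V)$ such that
\[
\nm{z}_2\le3\sqrt k,\qquad\langle\zeta,V^{(t)}z\rangle\ge3k/16 .
\]
\end{lemma}

\textbf{Proof:}
The set $Q=Q_t(V)$ is the intersection of the slabs
$|\langle V_j^\top\xi_{j\nu},z\rangle|\le\lambda_j\sqrt l$. Let
$\sigma_{jr}^2$ be the $r$-th largest of the numbers
$\nm{V_j^\top\xi_{j\nu}}_2^2/l$. By \eqref{eq:order},
\[
\frac{\lambda_j^2}{2\sigma_{jr}^2}
\ge K\,\frac{1+\beta_j\log N}{\tau_j/r+\beta_j}
\ge K\min\{r/\tau_j,\log N\}.
\]
The function $\psi(x)=-\log(1-e^{-x})$ is decreasing on $(0,\infty)$, and its
integral is $\pi^2/6<2$. Also $N\psi(K\log N)\le2N^{1-K}\le2/K$. So (F4), (F1)
and \eqref{eq:tausum} give
\[
-\log\Pr\{\zeta\in Q\}
\le\sum_j\left[\sum_{r\ge1}\psi(Kr/\tau_j)+N\psi(K\log N)\right]
\le\sum_j\frac{2\tau_j+2}{K}\le\frac{8k}{K}.
\]

Let $f$ be the Euclidean distance to $Q$. It is $1$-Lipschitz and vanishes on
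$Q$, so (F1) gives $\Pr\{\zeta\in Q\}\le\exp(-(\E f(\zeta))^2/2)$. Hence
\[
\E f(\zeta)\le4\sqrt{k/K}=\sqrt k/128 .
\]
By Markov's inequality, $f(\zeta)\le\sqrt k/32$ with probability at least
$3/4$.

The variables $\nm{\zeta}_2^2$ and $\langle\zeta,V^{(t)}\zeta\rangle$ have
means $k$ and $\tr V^{(t)}$ respectively, and each has variance at most $2k$.
Since $k\ge256$, Chebyshev's inequality shows that each of the bounds
\[
\nm{\zeta}_2\le2\sqrt k,\qquad\langle\zeta,V^{(t)}\zeta\rangle\ge k/4
\]
fails with probability at most $1/8$. When all three bounds hold, the point
$z\in Q$ nearest to $\zeta$ satisfies $\nm{z}_2\le3\sqrt k$ and
$\langle\zeta,V^{(t)}z\rangle\ge k/4-k/16$.
\halmos

\begin{lemma}\label{lem:kernel}
There is a realization of the norms \eqref{eq:randnorm} with the following
property. For every $T\in[T_0]$ and every $A\in\R^{m\times n}$ with
$m\le kT/2$, there are $h\in\ker A$ and $\Lambda\in\GkS$ such that
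\begin{equation}\label{eq:kernel}
\nm{h_\Lambda}_A\ge\frac{s\sqrt l}{8},\qquad
\nm{h_{\Lambda^c}}_A\le Cs\big(T+\sqrt T\,l^{1/4}\big).
\end{equation}
\end{lemma}

\textbf{Proof:}
Let $\mathcal V_t$ be the set of $V\in\R^{kT_0\times k}$ with
$\nm{V}_{\rm op}\le1$ and $\tr V^{(t)}\ge k/2$. Put $\delta=1/(18k)$. By (F3),
we may fix in advance a $\delta$-net $\mathcal W_t\subseteq\mathcal V_t$, in
the spectral norm, with at most $(37k)^{k^3}$ elements.

Fix $t$ and $V\in\mathcal W_t$. The $N$ vectors
$\zeta_\nu=(\xi_{i\nu})_{i\in S_t}$ are independent standard Gaussian vectors
in $\R^k$. They are also independent of the vectors outside batch $t$, which
determine $Q_t(V)$. Condition on the latter vectors. If all indices outside
the batch are regular, then the probability that the conclusion of Lemma
\ref{lem:poly} fails for every $\zeta_\nu$ is at most $2^{-N}$. Moreover
$T_0(37k)^{k^3}2^{-k^4}<1/4$ for $k\ge256$.

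Together with Lemma \ref{lem:regular}, this shows that there is a realization
in which every index is regular and the following holds. For every $t$ and
every $V\in\mathcal W_t$, there are $\nu\in[N]$ and $z\in Q_t(V)$ with
$\nm{z}_2\le3\sqrt k$ and
\begin{equation}\label{eq:spike}
\sum_{i\in S_t}\nm{V_iz}_{(i)}
\ge\frac{\langle\zeta_\nu,V^{(t)}z\rangle}{\sqrt l}\ge\frac{3s\sqrt l}{16}.
\end{equation}
Fix this realization.

Now let $T$ and $A$ be given, and regard $\R^{kT_0}$ as the coordinate
subspace of $\R^n$ belonging to the $T_0$ batches. Let $\Pi$ be the orthogonal
projection of $\R^{kT_0}$ onto the set of vectors in $\ker A$ that are
supported on the first $T$ batches. Then $\tr\Pi\ge kT-m\ge kT/2$. So for some
$t\le T$, the diagonal block of $\Pi$ belonging to batch $t$ has trace at
least $k/2$. The $k$ columns of $\Pi$ belonging to this batch form a matrix
$\widetilde V\in\mathcal V_t$. Choose $V\in\mathcal W_t$ within distance
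$\delta$ of $\widetilde V$, and take the corresponding $z$. Set
\[
h=\widetilde Vz,\qquad\Lambda=\bigcup_{i\in S_t}G_i .
\]
Then $h\in\ker A$, and $h$ is supported on the first $T$ batches. By
\eqref{eq:lip} and Schwarz's inequality,
\[
\nm{h-Vz}_A\le6\sqrt{sT_0}\cdot\delta\cdot3\sqrt k\le1 .
\]
Hence \eqref{eq:spike} gives
$\nm{h_\Lambda}_A\ge3s\sqrt l/16-1\ge s\sqrt l/8$.

Since $\log N\le4\sqrt l$, we have
$\lambda_j\le C(1+\sqrt{\tau_j}\,l^{-1/4})$. Using $z\in Q_t(V)$ and
\eqref{eq:tausum}, we obtain
\[
\nm{h_{\Lambda^c}}_A\le1+\sum_{j\le sT}\lambda_j
\le C\big(sT+l^{-1/4}\sqrt{2ksT}\big)\le Cs\big(T+\sqrt T\,l^{1/4}\big).
\]
This proves \eqref{eq:kernel}.
\halmos

\textbf{Proof of Theorem \ref{thm:lower}:}
Under the hypothesis of Item 1, the matrix $A$ is injective on the vectors
supported on any $s$ given groups. Therefore $m\ge k$. If $l<256$, this
already proves \eqref{eq:mlower} for any decomposable norm.

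Otherwise take the norm of Lemma \ref{lem:kernel}, and let
$T=\lceil2m/k\rceil\le3m/k$. If $T>T_0$, then
$m>kT_0/2\ge\min\{n,kl\}/4$. If $T\le T_0$, then \eqref{eq:kernel} implies
\[
\sqrt l\le C\rho\big(T+\sqrt T\,l^{1/4}\big).
\]
So either $T\ge c\sqrt l/\rho$ or $T\ge c\sqrt l/\rho^2$. This proves Item 1.

For Item 2, taking $x=0$ shows that $\Delta(0)=0$. Taking $x=h\in\ker A$ then
gives $\nm{h}_A\le D\nm{h_{\Lambda^c}}_A$ for all $\Lambda\in\GkS$. So Item 1
applies with $\rho=D$.

For Item 3, let $u,v$ be supported on disjoint unions of groups. Then
\eqref{eq:sorted} gives
\[
\nm{u+v}_P\ge\nm{u}_P+\gamma\nm{v}_A\ge\nm{u}_P+\gamma\nm{v}_P ,
\]
so the norm is $\gamma$-decomposable. Now assume exact recovery. Let
$h\in\ker A$, let $\Lambda=\bigcup_{i\in S}G_i$ with $|S|=s$, and choose
$\mu>2\nm{h}_A$. Define $x$, supported on $\Lambda$, by
$x_{G_i}=-\mu h_{G_i}/\nm{h_{G_i}}_A$ for $i\in S$. If $h_{G_i}=0$, let
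$x_{G_i}$ instead be any vector of norm $\mu$. For $i\in S$, group $i$ of
$x+h$ has norm $\mu-\nm{h_{G_i}}_A$, and these are the $s$ largest group norms
of $x+h$. Therefore
\[
0\le\nm{x+h}_P-\nm{x}_P=\gamma\nm{h_{\Lambda^c}}_A-\nm{h_\Lambda}_A .
\]
The same inequality then holds for unions of fewer than $s$ groups. So Item 1
applies with $\rho=\gamma$. Since $\gamma\ge l^{-1/2}$, the term $kl$ in
\eqref{eq:mlower} can be dropped.
\halmos

\textbf{Proof of Corollary \ref{cor:law}:}
Under the hypothesis, the bracket in \eqref{eq:mupper} is at most $2\sqrt l$.
This gives the upper bound. The hypothesis also implies $\sqrt l\ge\log k$ and
$\gamma\ge l^{-1/2}$, so Item 3 of Theorem \ref{thm:lower} gives the lower
bound.
\halmos

\textbf{Proof of Corollary \ref{cor:space}:}
Identify the $\ell_1$-sum of the $X_i$ with $(\R^{gl},\nm{\cdot}_A)$. Apply
Theorem \ref{thm:upper} with $k=sl$ and $\gamma=1$. Let $Y$ be the range of
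$A$, with the quotient norm
\[
\nm{y}_Y=\min\{\nm{z}_A:Az=y\},
\]
and let $U_i$ be the restriction of $A$ to the $i$-th summand. Exact recovery
gives $\nm{Ax}_Y=\nm{x}_A$ for every group $k$-sparse $x$, which is the
required identity.

For the converse, apply Theorem \ref{thm:lower} with $s=1$. Its hypothesis
$\sqrt l\ge\log l$ always holds. Let $X_i$ be the $i$-th group with the norm
given there. Suppose $U_i:X_i\to Y$ satisfy
$\nm{v}_{X_i}\le\nm{U_iv}_Y\le D\nm{v}_{X_i}$, and define
$Ah=\sum_iU_ih_{G_i}$. If $Ah=0$, then for every $i$,
\[
\nm{h_{G_i}}_{X_i}\le\Big\Vert\sum_{j\ne i}U_jh_{G_j}\Big\Vert_Y
\le D\sum_{j\ne i}\nm{h_{G_j}}_{X_j}.
\]
Now use \eqref{eq:mlower} with $m=\dim Y$ and $\rho=D$.
\halmos

\section{Bounds on the Number of Gaussian Measurements}\label{sec:gauss}

In this section we examine whether the usual probabilistic construction could
replace the one in Theorem \ref{thm:upper}. Let all groups have size $l$, and
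let $k=sl$. The matrix in Theorem \ref{thm:upper} is adapted to the norm of
each group, so we give Gaussian matrices the same freedom. Consider
\begin{equation}\label{eq:gauss}
A=[\,W_1\Psi_1\ \cdots\ W_g\Psi_g\,],
\end{equation}
where the $\Psi_i$ are arbitrary fixed matrices with $l$ columns, and the
$W_i$ are independent standard Gaussian matrices with $m$ rows.

With high probability, every vector $h$ in the kernel of a standard Gaussian
matrix satisfies
\[
\nm{h}_2\le C\sqrt{\frac{l+\log g}{m}}\ \sum_i\nm{h_{G_i}}_2 ;
\]
see \cite{EM09,DU18}. Given a decomposable norm, choose square matrices
$\Psi_i$ with $\nm{\Psi_iv}_2\le\nm{v}_{(i)}\le\sqrt l\,\nm{\Psi_iv}_2$. Then
on the kernel of \eqref{eq:gauss} we have
$\nm{h_\Lambda}_A\le C\sqrt{k(l+\log g)/m}\,\nm{h}_A$ for all
$\Lambda\in\GkS$. This gives the bound $O(k(l+\log g))$ quoted in the
introduction. The next theorem shows that no choice of the $\Psi_i$ removes
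the term $kl$.

\begin{theorem}\label{thm:gauss}
Let $\nm{x}_P=\sum_i\nm{x_{G_i}}_\infty$. Suppose $l\ge2$, $g\ge kl$ and
$m\le kl/2000$. For any $\Psi_1,\ldots,\Psi_g$ there is a group $k$-sparse
vector $x$ with the following property. With probability at least
$1-3e^{-kl/800}$, the matrix \eqref{eq:gauss} admits a vector $z$ such that
$Az=Ax$ and $\nm{z}_P<\nm{x}_P$.
\end{theorem}

\textbf{Proof:}
Let $\mu_i$ be the length of a shortest column of $\Psi_i$. Let $S$ consist of
$s$ indices with the smallest values of $\mu_i$. Put $\mu=\max_{i\in S}\mu_i$
and $J=[g]\setminus S$, so that $|J|\ge kl/2$. In each group of $S$, let $x$
have a single entry equal to one, at the position of a shortest column. Let
all other entries be zero. Then $\nm{x}_P=s$. If $\mu=0$ we can take $z=0$, so
assume $\mu>0$.

The vector $Ax$ is a standard Gaussian vector in $\R^m$ multiplied by a scalar
of size at most $\mu\sqrt s$. Since $\sqrt m\le\sqrt{kl}/6$, (F1) gives
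\begin{equation}\label{eq:Ax}
\nm{Ax}_2<\mu\sqrt{s}\,\sqrt{kl}/3=\mu sl/3
\end{equation}
except with probability $e^{-kl/72}$.

For $j\in J$, let $\omega_j\ge\mu l$ be the sum of the column lengths of
$\Psi_j$. Define a seminorm on $\R^m$ by
\[
F(v)=\sum_{j\in J}\nm{\Psi_j^\top W_j^\top v}_1/\omega_j .
\]
For a fixed unit vector $v$, this is a $\sqrt{|J|}$-Lipschitz function of the
standard Gaussian vector $(W_j^\top v)_{j\in J}$, and its mean is
$\sqrt{2/\pi}\,|J|$. By (F1) and (F3), we have $0.69|J|\le F\le0.9|J|$ on a
$1/4$-net of the unit sphere, except with probability
\[
2\cdot9^me^{-|J|/200}\le2e^{-kl/800}.
\]
On this event, the maximum of $F$ on the sphere is at most $1.2|J|$. Its
minimum is therefore at least $0.69|J|-0.3|J|\ge|J|/3$.

It follows that the convex set
$\{\sum_{j\in J}W_j\Psi_jz_j:\nm{z_j}_\infty\le1\}$ has support function at
least $\mu l|J|/3$ in every direction. So it contains the Euclidean ball of
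that radius. Hence $Ax=Az$ for some $z$ supported on the groups in $J$, with
\[
\nm{z}_P\le|J|\cdot\frac{3\nm{Ax}_2}{\mu l|J|}<s ,
\]
where the last step uses \eqref{eq:Ax}.
\halmos

For example, take $k=l$ and $g=l^2$. Then Gaussian matrices need order $l^2$
rows for the $\ell_1/\ell_\infty$-norm, while Theorem \ref{thm:upper} handles
any decomposable norm with $O(l^{3/2})$ rows.

\section{Conclusions}\label{sec:concl}

We have determined how many measurements are needed for group sparse recovery
when $\gamma$-decomposability is the only assumption on the penalty. For large
groups of size $l$ the answer is $\min\{n,k\sqrt l/\gamma\}$, up to constant
factors. It is attained by hashing the contact coordinates of each group, and
the resulting error bound does not depend on the norms within the groups.
Gaussian matrices can lose a further factor of $\sqrt l$. Two questions are
not settled here. First, for groups of size below about $\log^2n$, our bounds
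and the trivial bound $m\ge k$ determine $m^*(n,k,l,1)$ only to within a factor
$O(\log^{1+\alpha}n)$. Second, the hash functions and the extremal norms are
both obtained by random choice, and we do not have explicit versions of either.

\end{document}
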